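\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Herm}{\mathrm{H}}
\newcommand{\Fro}{\mathrm{F}}

\title{A Short Proof of the Coordinate-Wise $\ell^4$-Norm Optimality of the DFT for mmWave Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Millimeter-wave (mmWave) receivers commonly sparsify channel vectors with the discrete Fourier transform (DFT). Taner and Studer justified this choice by showing that, for a single path with uniformly distributed angular frequency, the DFT locally maximizes the expected fourth power of the $\ell^4$-norm along every Givens rotation and is a fixed point of coordinate ascent. We give a short proof of this theorem that takes no derivatives and evaluates no fourth moments. The proof samples the beam patterns at twice the DFT rate and uses the fact that two samples carry half of the energy of a pair of beams. It covers all rotation angles at once and extends to any number of paths with independent uniform phases. We also revisit their companion theorem on the matching, stretching, and projection algorithm. Its gradient identity follows from one symmetry, but its fixed-point conclusion requires a condition on the path gains, which we determine exactly.
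\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{t} millimeter-wave (mmWave) frequencies, a uniform linear array typically observes a superposition of a few plane waves. A discrete Fourier transform (DFT) across the array concentrates each wave in a few outputs, called beams, and receivers exploit this sparsity to save computation. A wave that arrives between two beam directions, however, leaks into every beam. One may therefore ask whether another unitary transform would do better on average.

Taner and Studer~\cite{TS26,TS21} study this question with an $\ell^4$-norm sparsity measure and two learning algorithms: matching, stretching, and projection (MSP), and coordinate ascent (CA). Their main optimality result~\cite[Thm.~2]{TS26} states that, for a single path, the DFT is a fixed point of CA and a local maximizer along every Givens rotation. A companion result~\cite[Thm.~1]{TS26} states that the DFT is a fixed point of MSP for any number of paths.

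\subsection{Contributions}

We treat both results from first principles.
\begin{itemize}
\item We give a two-step proof of~\cite[Thm.~2]{TS26}. It shows that rotating two beams by an angle $\alpha$ lowers the objective by a positive multiple of $\sin^2(2\alpha)$. The maximum at $\alpha=0$ is thus global in $\alpha$, as the CA update requires.
\item We derive the gradient identity behind~\cite[Thm.~1]{TS26} from shift invariance, for all numbers of paths at once. The fixed-point property follows for the usual fading models.
\item We show that~\cite[Thm.~1]{TS26} is false for some deterministic complex gains, and we prove it under a necessary and sufficient condition.
\item We extend the CA result to multipath channels with independent uniform phases, and we show that it does not extend to all deterministic gains.
\end{itemize}

\subsection{Relevant Prior Art}

The $\ell^4$-norm framework and the MSP algorithm go back to Zhai \emph{et al.}~\cite{Zhai}. The proof of~\cite[Thm.~2]{TS26} expands two derivatives into fourfold exponential sums, reduces the second derivative to a closed form containing a squared cosecant, and finds its sign with a cubic lower bound on the sine. An earlier version of the theorem appears in~\cite{TS21}.

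The same problem arises in waveform design. By Parseval's identity, the single-path objective is the total aperiodic autocorrelation energy of the rows of the transform. In that setting, Liu \emph{et al.}~\cite{Liu} proved that the Fourier basis is locally optimal over the unitary group, and Xiong \emph{et al.}~\cite[Thm.~1]{Xiong} proved that it is globally optimal. The latter proof decomposes the optimality gap and bounds boundary power imbalances by total variations through a doubly substochastic matrix. Li and Yuan~\cite[Prop.~1]{LiYuan} obtained a generalization from a diagonal majorant and three sum-of-squares lemmas. These global results imply~\cite[Thm.~2]{TS26} and are stronger than it; we neither use nor reprove them. In contrast to the above routes, ours needs only the values of two beams at their peaks, their relative phase, and conservation of energy.

Two of our ingredients are classical. The sinusoidal dependence of a quartic criterion on a rotation angle underlies quartimax rotation~\cite{NW} and Jacobi methods for joint diagonalization~\cite{CS}. Equispaced sampling computes the mean of a trigonometric polynomial exactly, and the twofold oversampled form of the objective already appears in~\cite[Prop.~4]{Liu}. Our contribution is the two-sided estimate~\eqref{eq:key} on this grid, which replaces the evaluation of the moments.

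\subsection{Notation}

Vectors and matrices are set in bold, and their indices run from $0$ to $B-1$, where $B\geq2$ is the number of antennas. We write $(\cdot)^*$ for conjugation, $(\cdot)^\Herm$ for the conjugate transpose, $\|\cdot\|_\Fro$ for the Frobenius norm, and $\delta[\cdot]$ for the Kronecker delta. For $z\in\mathbb{C}$, the statement $z\geq0$ means that $z$ is real and nonnegative. With $\omega_i\triangleq2\pi i/B$, the unitary DFT matrix $\bF$ has entries $F_{i,n}=e^{-jn\omega_i}/\sqrt{B}$.

\subsection{Paper Outline}

Sections~\ref{sec:model} and~\ref{sec:learning} recall the model and the algorithms. Section~\ref{sec:opt} states the results, and Section~\ref{sec:concl} summarizes them. All proofs are in the appendices; the proof of the main theorem, in Appendix~\ref{app:ca}, does not depend on the others.

\section{System Model}
\label{sec:model}

\subsection{Channel Model}

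As in~\cite{TS26}, a channel vector $\by\in\mathbb{C}^B$ with $L$ paths has entries
\begin{equation}\label{eq:model}
y_n=\sum_{\ell=1}^{L}c_\ell e^{jn\Omega_\ell},
\end{equation}
where $\Omega_1,\dots,\Omega_L$ are independent and uniform modulo $2\pi$. The gains $c_\ell\in\mathbb{C}$ are deterministic in~\cite{TS26}. We also allow a random gain vector that is independent of $(\Omega_1,\dots,\Omega_L)$. Throughout, $\gamma\triangleq\sum_\ell\E[|c_\ell|^4]$ is finite and nonzero.

\subsection{Problem Setup}

The goal is to maximize the sparsity measure
\begin{equation}
\hat g(\bA)\triangleq\E\big[\|\bA\by\|_4^4\big]
\end{equation}
over unitary $B\times B$ matrices $\bA$. With $\bx=\bA\by$, the complex gradient has entries $[\nabla\hat g(\bA)]_{i,n}=2\,\E[|x_i|^2x_iy_n^*]$.

\section{Learning Algorithms}
\label{sec:learning}

Both algorithms of~\cite{TS26} solve subproblems that may have several solutions. We call $\bA$ a \emph{fixed point} if $\bA$ itself is an admissible result of one iteration started at $\bA$. For CA, this must hold for every index pair.

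\subsection{MSP: Matching, Stretching, and Projection}

\begin{alg}[One MSP iteration]
Replace $\bA$ by a unitary matrix nearest to $\nabla\hat g(\bA)$ in Frobenius norm.
\end{alg}

We need the following standard fact about this projection, whose proof is included in Appendix~\ref{app:proj}.

\begin{lem}\label{lem:proj}
Let $\bA$ be unitary and let $\bD$ be a complex diagonal matrix. Then $\bA$ is a nearest unitary matrix to $\bA\bD$ if and only if $D_{n,n}\geq0$ for all $n$. It is the only one if $D_{n,n}>0$ for all $n$.
\end{lem}

\subsection{CA: Coordinate Ascent}

For $i>k$, the Givens rotation $\bG(i,k,\alpha)$ acts by
\begin{equation}
(x_i,x_k)\mapsto(x_i\cos\alpha+x_k\sin\alpha,\;-x_i\sin\alpha+x_k\cos\alpha)
\end{equation}
and leaves the other entries unchanged. The matrix $\bR(i,\beta)$ multiplies the $i$th entry by $e^{j\beta}$.

\begin{alg}[One CA iteration]
Given $i>k$, choose $\alpha$ to maximize $\hat g(\bG(i,k,\alpha)\bA)$. Then replace $\bA$ by $\bG(i,k,\alpha)\bR(i,\beta_i)\bR(k,\beta_k)\bA$, with $\beta_i$ and $\beta_k$ chosen to maximize $\hat g$ at this matrix.
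\end{alg}

\section{Optimality of the DFT}
\label{sec:opt}

Theorems~\ref{thm:msp} and~\ref{thm:ca} are numbered like their counterparts in~\cite{TS26}.

\subsection{Analysis with MSP}

\begin{theorem}\label{thm:msp}
For every $L$ and all gains in~\eqref{eq:model},
\begin{equation}\label{eq:grad}
\nabla\hat g(\bF)=\frac{2}{B}\,\bF\,\mathrm{diag}(d_0,\dots,d_{B-1}),\qquad
d_n\triangleq\sum_{\substack{0\leq p,q,r<B\\ p+r=q+n}}\E[y_py_ry_q^*y_n^*].
\end{equation}
If, in addition,
\begin{equation}\label{eq:pos}
\E[c_{\ell_1}c_{\ell_2}c_{\ell_3}^*c_{\ell_4}^*]\geq0\quad\text{for all }\ell_1,\ell_2,\ell_3,\ell_4,
\end{equation}
then every $d_n$ is positive and $\bF$ is a fixed point of MSP.
\end{theorem}

See Appendix~\ref{app:msp} for the proof. Condition~\eqref{eq:pos} holds for a single path and for gains that share a common phase. It also holds if the gains have \emph{independent uniform phases}, by which we mean that their phases are i.i.d.\ uniform and independent of their magnitudes. Independent Rayleigh fading is an example. Theorem~\ref{thm:exact} settles all other gains.

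\subsection{Analysis with CA}

The following is the main theorem.

\begin{theorem}\label{thm:ca}
Let $L=1$, $i>k$, and $\theta\triangleq\pi(i-k)/B$. There is a constant $\kappa\geq\frac{\gamma B}{2}\sin^2\theta>0$ such that
\begin{equation}\label{eq:main}
\hat g(\bG(i,k,\alpha)\bF)=\hat g(\bF)-\kappa\sin^2(2\alpha)\quad\text{for all }\alpha\in\mathbb{R}.
\end{equation}
In particular, $\alpha=0$ is both a strict local and a global maximizer, and $\bF$ is a fixed point of CA.
\end{theorem}

Appendix~\ref{app:ca} contains the proof. At $\alpha=0$, the first derivative of~\eqref{eq:main} is zero and the second is $-8\kappa<0$; these are the two conditions checked in~\cite{TS26}. The maximizers are the multiples of $\pi/2$, so however ties are broken, a CA iteration started at $\bF$ can only reorder its rows and change their phases.

\subsection{The Role of the Path Gains}

The proof of~\cite[Thm.~1]{TS26} shows that $\nabla\hat g(\bF)=\bF\bD$ for a complex diagonal matrix $\bD$. By Lemma~\ref{lem:proj}, a fixed point also requires $\bD$ to be nonnegative. The next result, proved in Appendix~\ref{app:exact}, shows that one entry decides this.

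\begin{theorem}\label{thm:exact}
Let $s\triangleq\sum_\ell c_\ell$, $\rho\triangleq\sum_\ell|c_\ell|^2$, and $t\triangleq\sum_\ell|c_\ell|^2c_\ell$. Then
\begin{equation}\label{eq:d0}
d_0=\E\bigg[|s|^4+2(B-1)|s|^2\rho+\binom{B-1}{2}s^*t\bigg],
\end{equation}
and $\bF$ is a fixed point of MSP if and only if $d_0\geq0$.
\end{theorem}

\begin{rem}
For $B=3$ and $(c_1,c_2)=(2,j)$, we obtain $d_0=25+100+(2-j)(8+j)=142-6j$. Hence, \cite[Thm.~1]{TS26} does not hold without a restriction on the gains.
\end{rem}

For CA, the sign of the second derivative with $L>1$ is left undecided in~\cite{TS26}. It also depends on the gains. Appendix~\ref{app:multi} proves the following extension and gives deterministic gains for which the sign is reversed.

\begin{cor}\label{cor:multi}
If the gains have independent uniform phases, then Theorem~\ref{thm:ca} holds for every $L$.
\end{cor}

\section{Conclusions}
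\label{sec:concl}

We have shown that the optimality of the DFT along Givens rotations follows from a reflection and an energy count on $2B$ sample points. We have also traced the form of the MSP gradient to shift invariance and identified the gains for which the DFT is a fixed point. For paths with independent uniform phases, the DFT is a fixed point of both algorithms, whatever the numbers of antennas and paths.

\appendices

\section{Proof of Lemma~\ref{lem:proj}}
\label{app:proj}

For a unitary matrix $\bM$, let $\bW\triangleq\bM^\Herm\bA$. Then
\begin{equation}
\|\bM-\bA\bD\|_\Fro^2=B+\|\bD\|_\Fro^2-2\sum_n\Re\{W_{n,n}D_{n,n}\}.
\end{equation}
The last sum is at most $\sum_n|D_{n,n}|$, and a suitable diagonal unitary $\bW$ attains this value. The choice $\bW=\bI$ attains it exactly when all $D_{n,n}\geq0$. If all $D_{n,n}>0$, then attaining it forces $W_{n,n}=1$ for all $n$, so that $\bW=\bI$.\hfill$\blacksquare$

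\section{Proofs for Section~\ref{sec:opt}}

\subsection{Proof of Theorem~\ref{thm:msp}}
\label{app:msp}

Adding the same constant $\varphi$ to every $\Omega_\ell$ preserves the distribution of $\by$ and multiplies $y_py_ry_q^*y_n^*$ by $e^{j(p+r-q-n)\varphi}$. This product therefore has mean zero unless $p+r-q=n$. Consequently,
\begin{equation}
[\nabla\hat g(\bF)]_{i,n}=\frac{2}{B^{3/2}}\sum_{p,q,r}e^{-j(p+r-q)\omega_i}\,\E[y_py_ry_q^*y_n^*]=\frac{2}{B}F_{i,n}d_n.
\end{equation}
Inserting~\eqref{eq:model} expresses $d_n$ as a sum of the moments in~\eqref{eq:pos} with coefficients
$\E[e^{j(p\Omega_{\ell_1}+r\Omega_{\ell_2}-q\Omega_{\ell_3}-n\Omega_{\ell_4})}]\in\{0,1\}$.
The terms with $p=q=r=n$ and $\ell_1=\dots=\ell_4$ contribute $\gamma$. Under~\eqref{eq:pos}, we thus have $d_n\geq\gamma>0$, and Lemma~\ref{lem:proj} applies.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:ca}}
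\label{app:ca}

The gain only scales $\hat g$ by $\gamma$, so let $c_1=1$. As a function of $\omega=\Omega_1$, the $m$th entry of $\bx=\bF\by$ is
\begin{equation}\label{eq:beam}
x_m=\frac{1}{\sqrt B}\sum_{n=0}^{B-1}e^{jn(\omega-\omega_m)}.
\end{equation}
Define
\begin{equation}
S\triangleq|x_i|^2+|x_k|^2,\qquad P\triangleq|x_i|^2-|x_k|^2,\qquad Q\triangleq2\Re\{x_ix_k^*\}.
\end{equation}

\emph{Step 1: Reflection.}
After the rotation, the squared magnitudes of entries $i$ and $k$ have sum $S$ and difference $P\cos2\alpha+Q\sin2\alpha$. These two entries therefore contribute
\begin{equation}
\tfrac12\,\E\big[S^2+(P\cos2\alpha+Q\sin2\alpha)^2\big]
\end{equation}
to the objective. The reflection $\omega\mapsto\omega_i+\omega_k-\omega$ preserves the uniform distribution and sends $(x_i,x_k)$ to $(x_k^*,x_i^*)$. It negates $P$ and fixes $Q$, so $\E[PQ]=0$. This proves~\eqref{eq:main} with $\kappa=\frac12(\E[P^2]-\E[Q^2])$.

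\emph{Step 2: Sampling.}
Parseval's identity gives $\E[S]=2$ and $S\leq\|\by\|_2^2=B$. Pairing the terms $n$ and $B-1-n$ in~\eqref{eq:beam} shows that $x_m$ is a real multiple of $e^{j(B-1)(\omega-\omega_m)/2}$. Hence, $x_ix_k^*$ is a real multiple of $e^{-j(B-1)\theta}=\pm e^{j\theta}$, and
\begin{equation}\label{eq:pointwise}
Q^2=4|x_i|^2|x_k|^2\cos^2\theta\leq S^2\cos^2\theta\leq BS\cos^2\theta.
\end{equation}

For $0<|n|<2B$, the function $e^{jn\omega}$ sums to zero over the $2B$ nodes $\omega=\pi\nu/B$, $\nu=0,\dots,2B-1$. Since $S$, $P^2$, and $Q^2$ are trigonometric polynomials of degree less than $2B$, their expectations equal their averages over these nodes. In particular, the values of $S$ at the nodes sum to $4B$.

Two of the nodes are $\omega_i$ and $\omega_k$, where $(x_i,x_k)$ equals $(\sqrt B,0)$ and $(0,\sqrt B)$, respectively. At both, $S=B$, $P^2=B^2$, and $Q=0$. The values of $S$ at the remaining nodes thus sum to $2B$. Applying~\eqref{eq:pointwise} at the remaining nodes, and keeping only $\omega_i$ and $\omega_k$ in the average of $P^2$, we obtain
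\begin{equation}\label{eq:key}
\E[Q^2]\leq\frac{B\cos^2\theta\cdot2B}{2B}=B\cos^2\theta,\qquad
\E[P^2]\geq\frac{2B^2}{2B}=B.
\end{equation}
Therefore, $\kappa\geq\frac B2\sin^2\theta$, which is positive because $0<\theta<\pi$.

By~\eqref{eq:main}, CA may choose $\alpha=0$. The phases then have no effect on the objective, so it may also choose $\beta_i=\beta_k=0$ and return $\bF$.\hfill$\blacksquare$

\begin{rem}
Multiplying $x_i$ and $x_k$ by constant phase factors before the rotation preserves $\E[PQ]=0$ and only shifts $\theta$ in~\eqref{eq:pointwise}, so that $\kappa\geq0$ still holds. Every $2\times2$ unitary matrix is a rotation between two diagonal unitary matrices. Hence, no unitary mixing of two beams increases the objective.
\end{rem}

\subsection{Proof of Theorem~\ref{thm:exact}}
\label{app:exact}

First, let the gains be deterministic, and put $m\triangleq B-1$, $\mu\triangleq\sum_\ell|c_\ell|^4$, and $\tau\triangleq s^*t$. We have $y_0=s$. In a product of entries with positive indices, a term has mean zero if some path occurs in it exactly once. For $p,q,r,n\geq1$ with $p+r=q+n$ in the last relation, this gives
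\begin{equation}\label{eq:moments}
\E[|y_p|^2]=\rho,\qquad \E[y_py_ry_q^*]=t\,\delta[p+r-q],\qquad \E[y_py_ry_q^*y_n^*]\geq\mu.
\end{equation}
In the last moment, the terms involving one path sum to $\mu$, and every other nonzero term has the form $|c_\ell|^2|c_{\ell'}|^2$.

We now sort the terms of $d_n$ in~\eqref{eq:grad} by which indices vanish. For $n=0$, there is one term with $p=r=0$, there are $2m$ terms with exactly one of $p,r$ zero, and there are $\binom m2$ terms with $p,r\geq1$. Their values are $|s|^4$, $|s|^2\rho$, and $\tau$, respectively, which proves~\eqref{eq:d0}.

For $n\geq1$, the terms with $q=0$ sum to $2|s|^2\rho+(n-1)\tau$, and those with $q\geq1$ and $pr=0$ sum to $2(m-n)\tau^*$. The number of terms with $p,q,r\geq1$ is $\sum_{p=1}^m(m-|p-n|)\geq m(m+1)/2$. Hence,
\begin{equation}\label{eq:dn}
d_n=2|s|^2\rho+(n-1)\tau+2(m-n)\tau^*+e_n
\end{equation}
with a real number $e_n>m^2\mu/2$. The Cauchy--Schwarz inequality gives $|t|\leq\sqrt{\rho\mu}$, so
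\begin{equation}
2|s|^2\rho+e_n>2|s|^2\rho+\tfrac12m^2\mu\geq2m|s|\sqrt{\rho\mu}\geq2m|\tau|.
\end{equation}
As $(n-1)+2(m-n)\leq2m$, we conclude that $\Re\{d_n\}>0$ for every $n\geq1$. For random gains, we condition on the gains and average. This proves~\eqref{eq:d0} and preserves $\Re\{d_n\}>0$, since the gains are not almost surely all zero.

Suppose that $d_0\geq0$. If $m\geq2$, then $\E[\tau]$ is real by~\eqref{eq:d0}. If $m=1$, then $\tau$ does not occur in~\eqref{eq:dn}. In both cases, $d_1,\dots,d_m$ are real and hence positive. All $d_n$ are therefore nonnegative if and only if $d_0$ is, and Lemma~\ref{lem:proj} completes the proof.\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:multi}}
\label{app:multi}

Let $\hat g_1$ denote the objective for one path of unit gain. For a unitary $\bA$, write $[\bA\by]_i=\sum_\ell c_\ell z_\ell$, where the variables $z_\ell\triangleq\sum_nA_{i,n}e^{jn\Omega_\ell}$ are i.i.d.\ with $\E[|z_\ell|^2]=1$. Averaging over the phases of the gains leaves
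\begin{equation}
\E\big[|[\bA\by]_i|^4\big]=\gamma\,\E[|z_1|^4]+2\sum_{\ell\neq\ell'}\E\big[|c_\ell|^2|c_{\ell'}|^2\big].
\end{equation}
Summing over $i$ shows that $\hat g-\gamma\hat g_1$ is constant on the unitary group. The claim follows from Theorem~\ref{thm:ca} applied to $\hat g_1$.\hfill$\blacksquare$

\begin{rem}
Some assumption on the gains is needed. Let $B=2$, $L=4$, and $c_\ell=1$ for all $\ell$. Step~1 of Appendix~\ref{app:ca} still applies if all four angular frequencies are reflected. Here, $P=-8\Re\{y_1\}$ and $Q=16-|y_1|^2$, so $\E[P^2]=128<144=(\E[Q])^2\leq\E[Q^2]$. Thus, $\kappa<0$, and $\alpha=0$ is a strict local minimizer.
\end{rem}

\end{document}
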